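\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,natbib}
\setcitestyle{aysep={}}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\lfdr}{\mathit{lfdr}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}

\begin{document}

\title{\bf \large A Short Proof That Conditionally Symmetric Multidimensional Gaussian Mixtures Prevent Incongruous Results in Composite Null Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Genetic studies of mediation, pleiotropy, and replication ask whether several effects are all non-zero. When this question is answered with local false discovery rates (lfdr), a vector of more extreme z-statistics can be ranked as less significant. The main theorem of Sun, McCaw, and Lin rules out such reversals under their conditionally symmetric multidimensional Gaussian mixture model (csmGmm). We prove that theorem in a few lines, for every dimension and any number of mixture components. Along any coordinate, the derivative of the lfdr has the opposite sign to a Wronskian. The ordering of the means makes the Wronskian non-decreasing, and symmetry makes it vanish at zero. The same inequality yields the replication theorem, and a comparison of leading exponents yields the theorem for correlated statistics. Only elementary calculus is used.
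\end{abstract}

\section{Introduction}
\label{sec:intro}

Many genetic analyses report a finding only when each of $K$ associations is present. The null hypothesis is then composite, as it holds whenever at least one association is absent. An empirical Bayes analysis ranks vectors of z-statistics by the posterior probability of this null, called the local false discovery rate (lfdr) \citep{efron2008,heller2014}.

With a general density estimate, the ranking can conflict with the z-statistics themselves, because moving every statistic away from zero may raise the lfdr-value. \citet{sun2023} called such results incongruous and introduced the conditionally symmetric multidimensional Gaussian mixture model (csmGmm) to prevent them. Their main result, Theorem 1, states that the base model never produces one. Their Theorems 2 and 3 are versions for correlated statistics and for replication. The original proofs are in a supplement that we have not seen, so we cannot compare with them line by line. We know of no later proof.

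Related monotonicity results are well established. For a point null and a symmetric prior, the Gaussian Bayes factor is even and convex, and so it increases with $|z|$ \citep{shively2013}. Convexity is not enough for a composite null, where the null density is also a mixture. The most direct route we know from existing results has three steps. One first sums over effect directions to obtain folded normal densities. One then shows that these have monotone likelihood ratio, as in Proposition 4 of \citet{zhao2017}. Finally, one transfers the ordering from components to mixtures by a quotient rule such as that of \citet{derbazi2026}. Alternatively, ratios of exponential sums can be treated with total positivity and the variation diminishing theorem \citep{karp2024}.

This work makes two contributions. First, we replace the three steps with a single inequality. After a common factor is cancelled, each Gaussian component is a multiple of $e^{\nu t}$ in the coordinate $t$ being varied, and differentiating twice multiplies it by $\nu^{2}$. The second derivative ignores the direction of the effect, so there is nothing to fold. It is also linear, so bounds for components add up to bounds for mixtures. We finish by differentiating a Wronskian, which is the classical comparison device of \citet{sturm1836}; our contribution is its application to this problem. Second, we give short proofs of both extensions. For correlated statistics we also supply explicit thresholds and show that they must depend on the statistic that is held fixed.

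Section \ref{sec:model} defines the models. Section \ref{sec:csmgmm} states the results, and Section \ref{sec:discussion} discusses what else the argument shows. Complete proofs follow in the Supplementary Material at the end of this document. They do not rely on any cited result.

\section{Models for Mediation, Pleiotropy, and Replication}
\label{sec:model}

All models in this section are those of \citet{sun2023}. Let $\mathbf{Z}=(Z_{1},\ldots,Z_{K})^{T}$ be a set of $K\geq2$ test statistics. Its unobserved association configuration $\h\in\{-1,0,1\}^{K}$ gives the signs of the $K$ effects. The binary representation $b(\h)=\sum_{k}2^{K-k}|h_{k}|$ records which effects are non-zero, and it equals $B:=2^{K}-1$ when all of them are.

Each representation $b$ has $M_{b}$ mean magnitude vectors $\bmu_{b,m}=(\mu_{b,m,1},\ldots,\mu_{b,m,K})^{T}$. Their entries are positive in dimensions with a non-zero effect and zero elsewhere. The law of $\mathbf{Z}$ is the mixture
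\begin{equation}
\sum_{\h}\sum_{m=1}^{M_{b(\h)}}\pi_{b(\h),m}\,MVN(\bnu_{\h,m},\bSig),
\qquad \bnu_{\h,m}=\mathrm{diag}(\h)\,\bmu_{b(\h),m}.
\label{eq:model}
\end{equation}
Conditional symmetry refers to the fact that the magnitudes and the mixing proportions $\pi_{b(\h),m}\geq0$ do not depend on the signs in $\h$. The magnitudes are also required to satisfy the ordering
\begin{equation}
\mu_{B,m,k}\geq\mu_{b,m',k}\qquad\text{for all } b<B \text{ and all } m,m',k.
\label{eq:order}
\end{equation}

The three versions of the model differ in $\bSig$ and in the set $\mathcal{H}_{0}$ of null configurations.
\begin{itemize}
\item The \emph{base csmGmm} covers mediation and pleiotropy across independent cohorts. It has $\bSig=\mathbf{I}_{K}$, and $\mathcal{H}_{0}$ consists of the configurations with a zero entry.
\item The \emph{c-csmGmm} covers pleiotropy within one cohort. It has $K=2$, every $M_{b}=1$, and the same $\mathcal{H}_{0}$. The matrix $\bSig$ has unit diagonal and off-diagonal entry $\rho$, with $|\rho|<1$.
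\item The \emph{r-csmGmm} covers replication. It has $\bSig=\mathbf{I}_{K}$ and $M_{B}=1$, and $\mathcal{H}_{0}$ contains every configuration except $\pm(1,\ldots,1)^{T}$.
\end{itemize}

\section{Base csmGmm and Extensions}
\label{sec:csmgmm}

\subsection{Multidimensional Two-Group Model}
\label{ss:twogroup}

The lfdr-value of $\z$ is the posterior probability of $\mathcal{H}_{0}$ given $\mathbf{Z}=\z$. Dividing the density of each term of (\ref{eq:model}) by the $MVN(\mathbf{0},\bSig)$ density leaves
\begin{equation}
g_{\h,m}(\z)=\pi_{b(\h),m}\exp\left(\bnu^{T}\bSig^{-1}\z-\tfrac12\bnu^{T}\bSig^{-1}\bnu\right),\qquad\bnu=\bnu_{\h,m}.
\label{eq:term}
\end{equation}
Let $N$ be the sum of the terms with $\h\in\mathcal{H}_{0}$, and let $A$ be the sum of the others. Both are non-negative, and $N+A>0$. Throughout, we vary one coordinate $t=z_{k}$ with the rest held fixed, and a prime on a function denotes its derivative in $t$. By Bayes' rule and the quotient rule,
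\begin{equation}
\lfdr=\frac{N}{N+A},\qquad \lfdr'=-\frac{W}{(N+A)^{2}},\qquad\text{where } W:=A'N-AN'.
\label{eq:W}
\end{equation}
Each theorem below is therefore a statement about the sign of the Wronskian $W$.

\subsection{Base csmGmm}

\begin{definition}[\citealt{sun2023}]
Two observed vectors $\z$ and $\tilde{\z}$ give an \emph{incongruous result} if $\lfdr(\z)>\lfdr(\tilde{\z})$ even though $\mathrm{sign}(z_{k})=\mathrm{sign}(\tilde z_{k})$ and $|z_{k}|\geq|\tilde z_{k}|$ for every $k$.
\end{definition}

\begin{theorem}[\citealt{sun2023}]
\label{thm:base}
Consider the base csmGmm with any $K\geq2$. For each $k$ and any fixed values of the other coordinates, $\lfdr(\z)$ is non-increasing in $z_{k}$ on $[0,\infty)$ and non-decreasing in $z_{k}$ on $(-\infty,0]$. Consequently, no incongruous result can occur.
\end{theorem}

The proof, given in Section S1, uses each model assumption once. The ordering (\ref{eq:order}) gives $W'\geq0$, and conditional symmetry gives $W(0)=0$.

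\subsection{Correlation Within Sets}

When $\rho\neq0$, the model is no longer invariant under a sign change in one coordinate, and the guarantee applies to the tails.

\begin{theorem}[\citealt{sun2023}]
\label{thm:cor}
Consider the c-csmGmm with $\rho\geq0$. For either $k$ and any fixed value of the other coordinate, there are constants $c_{n}<0<c_{p}$ such that $\lfdr(\z)$ is non-increasing in $z_{k}$ on $(c_{p},\infty)$ and non-decreasing in $z_{k}$ on $(-\infty,c_{n})$.
\end{theorem}

The original statement leaves the description of the constants to its supplement. The next result gives an explicit choice and shows that dependence on the fixed coordinate cannot be removed. We state it for $k=1$; exchanging the coordinates gives $k=2$.

\begin{proposition}
\label{prop:const}
Consider the c-csmGmm with $\rho>0$, and suppose that the null and the alternative both have positive probability. Write $\bmu_{3,1}=(a_{1},a_{2})^{T}$.

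(a) Theorem \ref{thm:cor} holds for $k=1$ with
\[
c_{p}=-c_{n}=\max\left\{\rho(|z_{2}|+a_{2})+\frac{\tau}{a_{1}},\ \ a_{1}+\frac{|z_{2}|+\tau/a_{2}}{\rho}\right\},
\]
where $\tau=(1-\rho^{2})\,\mathrm{artanh}\{\max(a_{1},\rho a_{2})/(a_{1}+\rho a_{2})\}$.

(b) No finite $c_{p}$ or $c_{n}$ is valid for all $z_{2}$ simultaneously.
\end{proposition}

Theorem \ref{thm:cor} is proved in Section S2. The proposition is not needed for any of the theorems and is proved in Section S4.

\subsection{Replication Analysis}

In replication, reversing one effect moves a configuration from the alternative to the null. The ordering of the means is unaffected, so only the value of $W(0)$ needs a new argument.

\begin{theorem}[\citealt{sun2023}]
\label{thm:rep}
Consider the r-csmGmm with any $K\geq2$. For each $k$, with the other coordinates fixed, $\lfdr(\z)$ is non-increasing in $z_{k}$ on the region where all coordinates are positive. It is non-decreasing in $z_{k}$ on the region where all coordinates are negative.
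\end{theorem}

The proof is given in Section S3.

\section{Discussion}
\label{sec:discussion}

We have reduced the main interpretability guarantee of the csmGmm to the two facts $W'\geq0$ and $W(0)=0$. The first does not use symmetry. Thus if the base model is given arbitrary mixing proportions, the lfdr-value still has at most one turn along any line parallel to an axis, from rising to falling. This is a unimodality property of the type studied by \citet{karp2024}. Symmetry serves only to place the turn at zero.

The proofs also give slightly more than the theorems state. If the global null $\h=\mathbf{0}$ and the alternative both have positive probability, then inequality (\ref{eq:key}) below is strict, and so is the monotonicity in Theorem \ref{thm:base}. In Theorem \ref{thm:rep}, the other statistics need not all share the sign of $z_{k}$. It is enough that their weighted sum $\sum_{i\neq k}\mu_{B,1,i}z_{i}$ does.

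\bigskip
\begin{center}
{\bf SUPPLEMENTARY MATERIAL}
\end{center}

\subsection*{S1\quad Proof of Theorem \ref{thm:base}}

Since $\bSig=\mathbf{I}_{K}$, each term (\ref{eq:term}) satisfies $g''=\nu_{k}^{2}g$. Let $c=\min_{m}\mu_{B,m,k}$. Then $|\nu_{k}|\geq c$ in every term of $A$, and by (\ref{eq:order}), $|\nu_{k}|\leq c$ in every term of $N$. Hence $A''\geq c^{2}A$ and $N''\leq c^{2}N$, so
\begin{equation}
W'=A''N-AN''\geq c^{2}AN-c^{2}AN=0.
\label{eq:key}
\end{equation}
Replacing $t$ by $-t$ in (\ref{eq:term}) has the same effect as replacing $h_{k}$ by $-h_{k}$, which only permutes the terms of $N$ and the terms of $A$. So $N$ and $A$ are even in $t$, and $W(0)=0$. Therefore $W\geq0$ for $t\geq0$ and $W\leq0$ for $t\leq0$. By (\ref{eq:W}), this is the stated monotonicity.

If $\z$ and $\tilde{\z}$ have the same signs and $|z_{k}|\geq|\tilde z_{k}|$ for all $k$, then moving from $\tilde{\z}$ to $\z$ one coordinate at a time gives $\lfdr(\z)\leq\lfdr(\tilde{\z})$. \qed

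\subsection*{S2\quad Proof of Theorem \ref{thm:cor}}

Theorem \ref{thm:base} covers $\rho=0$, and the lfdr-value is constant if $A$ or $N$ is identically zero. So assume $\rho>0$ and $A,N>0$. Take $k=1$ without loss of generality, and write $\bmu_{3,1}=(a_{1},a_{2})^{T}$ and $r=1/(1-\rho^{2})$. Each term (\ref{eq:term}) is a non-negative multiple of $e^{\lambda t}$ with $\lambda=r(\nu_{1}-\rho\nu_{2})$.

In a term of $N$, at least one of $\nu_{1},\nu_{2}$ is zero. By (\ref{eq:order}), it follows that $|\lambda|\leq c:=r\max(a_{1},\rho a_{2})$, and hence $|N'/N|\leq c$. The largest and smallest exponents in $A$ are $\pm d$, where $d:=r(a_{1}+\rho a_{2})>c$. Thus $A'/A\to\pm d$ as $t\to\pm\infty$. Consequently
\begin{equation}
W=AN\left(\frac{A'}{A}-\frac{N'}{N}\right)
\label{eq:logW}
\end{equation}
is positive for all large $t$ and negative for all large $-t$. The result follows from (\ref{eq:W}). \qed

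\subsection*{S3\quad Proof of Theorem \ref{thm:rep}}

Let $c=\mu_{B,1,k}$. By (\ref{eq:order}) and $M_{B}=1$, every term has $|\nu_{k}|\leq c$, with equality in the two terms of $A$. Hence (\ref{eq:key}) holds again and $W$ is non-decreasing. The total $N+A$ is the same even function as in the base model, so $N'(0)=-A'(0)$ and
\[
W(0)=A'(0)\{N(0)+A(0)\}.
\]
Now $A(t)=C\cosh(ct+s)$, where $C\geq0$ and $s=\sum_{i\neq k}\mu_{B,1,i}z_{i}$, so $A'(0)=Cc\sinh s$. If the other coordinates are positive, then $W(t)\geq W(0)\geq0$ for $t\geq0$. If they are negative, then $W(t)\leq W(0)\leq0$ for $t\leq0$. The result follows from (\ref{eq:W}). \qed

\subsection*{S4\quad Proof of Proposition \ref{prop:const}}

Keep the notation of Section S2, and note that $\tanh(r\tau)=c/d$. Give each $\h\in\{-1,1\}^{2}$ the probability $g_{\h,1}/A$, which is proportional to
\[
\exp\left[r\{h_{1}a_{1}(t-\rho z_{2})+h_{2}a_{2}(z_{2}-\rho t)+\rho a_{1}a_{2}h_{1}h_{2}\}\right].
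\]
Under this law, $A'/A=r\{a_{1}E(h_{1})+\rho a_{2}E(-h_{2})\}$, and
\begin{align*}
E(h_{1}\mid h_{2})&=\tanh\{ra_{1}(t-\rho z_{2}+\rho a_{2}h_{2})\},\\
E(-h_{2}\mid h_{1})&=\tanh\{ra_{2}(\rho t-z_{2}-\rho a_{1}h_{1})\}.
\end{align*}

(a) For $t\geq c_{p}$, both arguments of $\tanh$ are at least $r\tau$. So $E(h_{1})$ and $E(-h_{2})$ are at least $c/d$, which gives $A'/A\geq c\geq N'/N$. By (\ref{eq:logW}), $W\geq0$. The claim for $c_{n}$ follows because $\lfdr(-\z)=\lfdr(\z)$ and $c_{p}$ depends on $z_{2}$ only through $|z_{2}|$.

(b) Fix any $t$ and let $z_{2}\to\infty$. Both conditional expectations tend to $-1$, so $A'/A\to-d$, while $N'/N\geq-c>-d$. Thus $W<0$, and so $\lfdr'>0$ at $t$, once $z_{2}$ is large. Since $t$ was arbitrary, no $c_{p}$ is valid for all $z_{2}$. The identity $\lfdr(-\z)=\lfdr(\z)$ gives the same conclusion for $c_{n}$. \qed

\end{document}
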